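# On restricted isometries, minimally redundant matrices, and asymptotically sharp constants for stable ℓ^p recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We ask how small $\|\Phi z\|_2$ can be when $z$ is given and only a restricted isometry constant (RIC) of $\Phi$, of order $k$, is known. For every $z$ we answer with a min-max formula that is exact up to a factor $1+O(k^{-1/2})$ on the RIC. The matrix realising it has a Gram matrix that is diagonal plus rank at most two.

We then show that, on the error vectors of $\ell^p$ minimisation with $0<p\le1$, the minimally redundant tight frames of Davies and Gribonval are asymptotically the worst of all matrices, at every value of the RIC. For sparsity $m$ and every $k\ge m$, this gives a noise amplification constant and a threshold for the robust null space property in terms of $\delta_{k+1}$. Both are valid for every $m$ and sharp as $m\to\infty$ with $k/m$ fixed. The noise constant is sharp over all estimates that fit the data and whose $\ell^p$ quasi-norm does not exceed that of the signal.

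## 1. Introduction

Many guarantees in compressed sensing are proved in two steps. The decoder confines the error $z=\hat y-y$ to some set, and the RIC then bounds $\|\Phi z\|_2$ from below on that set. Davies and Gribonval [7, 8] probed the second step with almost square tight frames, which can be analysed through their single null vector. Their examples were later shown to give the exact RIC at which recovery fails in the main cases [5, 16, 17]. In [8] they also considered the quality of recovery, through the constant of instance optimality, and left robustness to noise for future work.

Two questions lie behind this work. What exactly does a RIC imply about a vector that is not sparse? And when are almost square tight frames really the worst case?

Theorem 1 answers the first question for every vector, up to a factor on the RIC that tends to one with the order. It does not refer to any decoder, and it shows that these frames can be very far from extremal. Theorem 2 shows that they give a universal lower bound once the small entries of the vector are merged, an operation that the usual sparsity measures tolerate. Theorem 3 deduces the asymptotically sharp stability constant for $\ell^p$ minimisation, as a function of the RIC. To our knowledge this constant was not known even for $p=1$.

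## 2. Notation

Matrices $\Phi$ are real, with $N$ columns and any number of rows. We write $\|\cdot\|$ for the Euclidean norm. The vector $z_\Omega$ agrees with $z$ on $\Omega$ and vanishes elsewhere, and $\Omega_k$ indexes the $k$ largest entries, in magnitude, of the vector at hand. The best $m$-term error is $\sigma_m(y)_p=\|y-y_{\Omega_m}\|_p$.

The RIC $\delta_k(\Phi)$ is the least $\delta$ such that
$$(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2$$
for all $k$-sparse $u$. Throughout, $0<\delta<1$ and
$$\nu:=\frac{2\delta}{1+\delta}.$$

For a unit vector $n$, the *minimally redundant tight frame* $\Phi_n$ is an $(N-1)\times N$ matrix with $\Phi_n^T\Phi_n=(1+\delta)(I-nn^T)$. It satisfies
$$\|\Phi_nz\|^2=(1+\delta)\big(\|z\|^2-\langle n,z\rangle^2\big),\qquad \delta_k(\Phi_n)\le\delta\iff\|n_{\Omega_k}\|^2\le\nu. \tag{1}$$

For weights $w\in[0,\infty)^N$ we put
$$|v|_w^2:=\inf\Big\{\sum_i \frac{w_iv_i^2}{\pi_i}\ :\ 0<\pi_i\le1,\ \sum_i\pi_i\le k\Big\}. \tag{2}$$
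Thus $|v|_w$ is the $k$-support norm [2, 11] of $(\sqrt{w_i}\,v_i)_i$. It is a seminorm in $v$, its square is continuous and concave in $w$, and $|u|_w^2=\sum_iw_iu_i^2$ when $u$ is $k$-sparse. A scalar used as a weight stands for a constant vector.

## 3. Stable recovery with ℓ^p minimisation

Let $0<p\le1$ and $x=\Phi y+e$ with $\|e\|\le\epsilon$. Call $\hat y$ *admissible* if
$$\|\Phi\hat y-x\|\le\epsilon\quad\text{and}\quad\|\hat y\|_p\le\|y\|_p .$$
Every minimiser of the $\ell^p$ quasi-norm under the first constraint is admissible. For $0<\rho\le1$ define
$$K:=\big\{z:\ \|z_{\Omega_m}\|_p^p\ge\rho\,\|z-z_{\Omega_m}\|_p^p\big\},\qquad \kappa(\Phi):=\min_{z\in K\setminus\{0\}}\frac{\|\Phi z\|}{\|z\|}.$$
The robust null space property (NSP) of order $m$ with constant $\rho$, as defined in [8], holds exactly when $\kappa(\Phi)>0$. For $\rho=1$ it is the ordinary NSP. The size of $\kappa(\Phi)$ governs the effect of noise, by the following standard argument.

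**Lemma 1** (Role of $\kappa$). *Suppose $\kappa(\Phi)>0$. If $\rho<1$, every admissible $\hat y$ satisfies*
$$\|y-\hat y\|\le\frac{2\epsilon}{\kappa(\Phi)}\qquad\text{or}\qquad\|y-\hat y\|_p^p\le2\,\frac{1+\rho}{1-\rho}\,\sigma_m(y)_p^p .$$
*If $\rho=1$, the first bound holds for all $m$-sparse $y$ and admissible $\hat y$, and it is attained.*

*Proof.* Let $z=\hat y-y$ and let $\Omega$ index the $m$ largest entries of $y$. Then $\|\Phi z\|\le2\epsilon$ and $\|z_{\Omega^c}\|_p^p\le\|z_\Omega\|_p^p+2\sigma_m(y)_p^p$. If $z\in K$ the first bound follows. Otherwise $\|z_\Omega\|_p^p<\rho\|z_{\Omega^c}\|_p^p$, which gives the second. When $\rho=1$ and $y$ is $m$-sparse, $z$ always lies in $K$. For equality, take $z$ attaining $\kappa(\Phi)$ and set $y=-z_{\Omega_m}$, $\hat y=y+z$, $x=\Phi(y+\hat y)/2$ and $\epsilon=\|\Phi z\|/2$. □

As in [8, Lemma 1], sharpness refers here to all admissible estimates. The minimiser itself may do better.

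The point at which $\kappa$ can vanish has been studied intensively. After the sufficient conditions of [6, 9], Cai and Zhang [5] proved that the sharp bound on $\delta_{tm}$ for $p=\rho=1$ is $\sqrt{1-1/t}$ when $t\ge4/3$. Zhang and Li obtained $t/(4-t)$ for smaller $t$ [16], and matched the examples of [7] for $p<1$, $\rho=1$, $t=2$ [17]. Other orders for $p<1$ are considered in [15], and the $\ell^1$ thresholds were recently extended to the Lasso [18]. These works give error bounds below the threshold, but they do not identify the best constants in those bounds.

## 4. What a RIC says about one vector

For $d\in[1-\delta,1+\delta]^N$, to be thought of as a list of squared column norms, define
$$U_d(v):=\Big(\sum_id_iv_i^2+|v|_{1+\delta-d}^2\Big)^{1/2},\qquad L_d(v):=\Big(\sum_id_iv_i^2-|v|_{d-1+\delta}^2\Big)_+^{1/2},$$
and
$$\Gamma_\delta(z):=\min_{d\in[1-\delta,1+\delta]^N}\ \sup_{v\in\mathbb R^N}\ \big[L_d(z+v)-U_d(v)\big]. \tag{3}$$
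The supremum lies between $0$ and $\sqrt{1+\delta}\,\|z\|$ and is lower semicontinuous in $d$, so the minimum exists.

**Theorem 1** (The least value of $\|\Phi z\|$). *Let $2\le k\le N$, let $z\in\mathbb R^N$ be nonzero, and put $c_k:=1+(2+\sqrt k)/(k-1)$.*

*(i) If $c_k\,\delta_k(\Phi)\le\delta$, then $\|\Phi z\|\ge\Gamma_\delta(z)$.*

*(ii) There is a matrix with $\delta_k(\Phi)\le\delta$ and $\|\Phi z\|\le\Gamma_\delta(z)$ whose Gram matrix has the form*
$$\Phi^T\Phi=\operatorname{diag}(d)+ff^T-nn^T .$$
*If $\Gamma_\delta(z)=0$, it can be taken of size $(N-1)\times N$, with null space spanned by $z$.*

The proof is in Appendix A. Part (i) shows that $L_d(v)\le\|\Phi v\|\le U_d(v)$ for all $v$ and applies the triangle inequality once. It uses Maurey's idea of random sparsification, in a two-sided refinement of Oliveira's transfer principle [12]. Part (ii) says that, apart from $c_k$, no other way of using the RIC can do better.

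A direct description of the least value of $\|\Phi z\|$ involves $\binom Nk$ matrix inequalities. The proof shows that testing $\Gamma_\delta(z)\le\epsilon$ is a convex-concave problem in $2N$ variables.

The theorem applies to any decoder whose failure means that the null space meets a given set $\mathcal K$ of nonzero vectors. Up to the factor $c_k$, its sharp RIC is the infimum of those $\delta$ for which $\Gamma_\delta$ vanishes somewhere on $\mathcal K$ (taken to be $1$ if there are none). For convex regularisers this sharp RIC is bracketed in [14], with an upper estimate that comes from the frames $\Phi_n$.

For a general vector those frames can be very far from extremal. Take $d_i=1$ and let $s=|z+v|_1+|v|_1$, in the notation (2). By the triangle and Cauchy–Schwarz inequalities, $s\ge|z|_1\ge\|z\|_1/\sqrt k$, and
$$\|z+v\|^2-\|v\|^2=\langle z,z+v\rangle+\langle z,v\rangle\le\|z_{\Omega_k}\|\,s .$$
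Since $|z+v|_1^2+|v|_1^2\ge s^2/2$, we get $\Gamma_\delta(z)=0$ as soon as $\delta\ge2\sqrt k\,\|z_{\Omega_k}\|/\|z\|_1$. Now fix $k$ and let $z=(1,N^{-3/4},\dots,N^{-3/4})$. As $N\to\infty$, this vector is annihilated by matrices whose RIC tends to $0$. The minimally redundant tight frame that annihilates it has a RIC tending to $1$, even at its best scaling.

## 5. Role of minimally redundant tight frames

That example relies on a long tail of tiny entries. We now show that merging such entries removes the advantage of general matrices. Put
$$R(u):=\|u\|^2-\frac{\|\Phi u\|^2}{1+\delta}.$$
For $\Phi_n$ this quadratic form is nonnegative everywhere, whereas a RIC only makes it nonnegative on sparse vectors. The next lemma compensates for the difference.

**Lemma 2** (Comparison of dominated vectors). *Suppose $\delta_{k+1}(\Phi)\le\delta$. Let $H$ be an index set, let $c>0$, and let $a,b\in\mathbb R^N$ satisfy*
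$$|b_i|\le a_i\le c\quad(i\notin H),\qquad |H|+\|a_{H^c}\|_1/c\le k .$$
*Then*
$$R(a)-R(b)\le\nu\big(\|a_H\|^2+c\,\|a_{H^c}\|_1\big).$$

*Proof.* Write $a=u+v$ and $b=u-v$, so that $R(a)-R(b)$ is bilinear in $(u,v)$. Let $(u,v)$ vary over the compact set on which $u_H$, $v_H$, $\sum_{i\notin H}u_i$ and $\sum_{i\notin H}v_i$ keep their values, while $u_i,v_i\ge0$ and $u_i+v_i\le c$ outside $H$. Among the maximisers of the bilinear form, choose one that maximises $\|u+v\|^2$.

Call $i\notin H$ unsaturated if $u_i+v_i<c$. If two unsaturated indices had $u_i,u_j>0$, we could move $u$ in both directions along $e_i-e_j$. The bilinear form would be constant on this segment, and $\|u+v\|^2$ would increase in one direction. So at most one unsaturated index has $u_i>0$, and the same holds for $v$.

The set $H$ and the saturated indices number at most $k$ together, and at most $k-1$ if some unsaturated index carries mass. Hence $u+v$ and $u-v$ are $(k+1)$-sparse, and
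$$R(u+v)-R(u-v)\le\nu\|u+v\|^2\le\nu\big(\|a_H\|^2+c\|a_{H^c}\|_1\big).\qquad\square$$

The case $b_{H^c}=-a_{H^c}$ is essentially the inequality behind [5], and the exchange argument is a form of pipage rounding [1]. The freedom in $b$ is what gives sharp constants when $\Phi z\ne0$.

To describe merging we allow fractional multiplicities. A *profile* is a nonnegative, nonincreasing, right-continuous step function on $[0,\infty)$ with bounded support. A vector is identified with the profile that takes its $i$-th largest magnitude on $[i-1,i)$, and sums become integrals. In view of (1), define
$$g(w)^2:=(1+\delta)\inf\Big\{\|w\|^2-\langle n,w\rangle^2:\ n\text{ a profile},\ \|n\|\le1,\ \int_0^kn^2\le\nu\Big\}. \tag{4}$$
Allowing $\|n\|<1$ corresponds to completing $n$ with many tiny entries on additional columns.

For $\zeta>0$, the *merged profile* $z^\zeta$ keeps the entries of $z$ of magnitude at least $\zeta$. It replaces the others by one step of height $\zeta$ with the same $\ell^1$ mass.

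**Theorem 2** (Reduction to tight frames). *If $\delta_{k+1}(\Phi)\le\delta$, then for every $z$,*
$$\|\Phi z\|\ge\inf_{\zeta>0}g(z^\zeta).$$

The proof is in Appendix B.

Merging does not decrease any $\ell^q$ norm with $q\ge1$. It also respects the sparsity measures of [10]. Indeed, let $\phi$ be nondecreasing, with $\phi(0)=0$ and $\phi(s)/s$ nonincreasing. Then $\int\phi(z^\zeta)\le\int\phi(z)$, and $z^\zeta\ge z$ on the support of $z^\zeta$. Either that support lies in $[0,m]$, or $\int_0^m\phi(z^\zeta)\ge\int_0^m\phi(z)$. In both cases merging preserves every inequality
$$\rho\int_m^\infty\phi(z)\le\int_0^m\phi(z)+c,\qquad c\ge0. \tag{5}$$
In particular it preserves the cone $K$, and it remains to optimise over profiles.

For $t\ge1$ let
$$C(t):=\sup\frac{(\alpha+r\beta h)^2}{1+rh^2},\qquad \kappa_\star(t):=\sqrt{(1+\delta)\big(1-C(t)\big)}, \tag{6}$$
where the supremum is over $r,h\ge0$ and $\alpha\ge\beta\ge0$ such that
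$$\rho\,r\,h^p\le1,\qquad\alpha^2+r\beta^2\le1,\qquad\alpha^2+(t-1)\beta^2\le\nu. \tag{7}$$
Rescaling $(\alpha,\beta)$ shows that $(t/t')\,C(t)\le C(t')\le C(t)$ for $t'\ge t$, so $\kappa_\star$ is continuous in $t$.

**Theorem 3** (The sharp stability constant). *Let $0<p\le1$, $0<\rho\le1$ and $0<\delta<1$.*

*(i) If $k\ge m$ and $\delta_{k+1}(\Phi)\le\delta$, then $\kappa(\Phi)\ge\kappa_\star(k/m)$.*

*(ii) If $k\ge m\to\infty$ with $k/m\to t$, there are minimally redundant tight frames with $\delta_{k+1}(\Phi)\le\delta$ and $\kappa(\Phi)\to\kappa_\star(t)$.*

The proof is in Appendix C. Both the null vector and the worst error vector are piecewise flat, as in [8], but in general they are not proportional.

By Lemma 1 with $\rho=1$, the worst noise amplification for large $m$ is $2/\kappa_\star(t)$. In the classical case $p=\rho=1$, $t=2$, eliminating $r$ and $h$ leaves
$$C(2)=\max\Big\{\frac{(\alpha+\beta)^2(1-\alpha^2)}{1-\alpha^2+\beta^2}\ :\ \alpha\ge\beta\ge0,\ \alpha^2+\beta^2\le\nu\Big\}.$$
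For $\delta_{2m}=0.2$, the noise constants in [6] and [5] are about $8.5$ and $4.3$. Numerical evaluation of the formula gives the limiting sharp value $2/\kappa_\star\approx2.77$.

We can also read off where $\kappa_\star$ vanishes.

**Corollary 1** (Threshold for the robust NSP). *Put*
$$\nu_\star(t):=\min_{0\le h\le1}\frac{1+(t-1)h^2}{1+h^{2-p}/\rho},\qquad\delta_\star(t):=\frac{\nu_\star(t)}{2-\nu_\star(t)}. \tag{8}$$
*If $k\ge m$ and $\delta_{k+1}(\Phi)<\delta_\star(k/m)$, then the robust NSP of order $m$ holds with constant $\rho$. If $\delta>\delta_\star(t)$ and $k/m\to t$, then for all large $m$ it fails for some minimally redundant tight frame with $\delta_{k+1}\le\delta$.*

*Proof.* Take $\delta<\delta_\star$, so that $\nu<\nu_\star$, and parameters satisfying (7). On consecutive intervals of lengths $1$ and $r$, let $w$ take the values $1,h$ and let $n$ take the values $\alpha,\beta$.

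Some set $S$ of measure $t$ carries at least a fraction $\nu_\star$ of $\|w\|^2$. This is trivial if $1+r\le t$. Otherwise, for $h\le1$ it follows from $rh^2\le h^{2-p}/\rho$. For $h>1$ the best fraction is at least $t/(1+r)\ge t\rho/(1+\rho)\ge\nu_\star$.

Since $\int_Sn^2\le\nu$ and $\|n\|\le1$, Cauchy–Schwarz on $S$ and on its complement gives
$$\sqrt{C(t)}\le\cos\big(\arcsin\sqrt{\nu_\star}-\arcsin\sqrt\nu\big)<1 .$$
The first claim now follows from Theorem 3(i).

For the second, small values of $h$ show that $\nu_\star<1$. A minimiser $h$ in (8) is therefore positive, and $r:=1/(\rho h^p)$ exceeds $t-1$. Let $z$ consist of $m$ ones and $\lfloor rm\rfloor$ entries equal to $h$. Then $z\in K$ and $\|z_{\Omega_{k+1}}\|^2/\|z\|^2\to\nu_\star<\nu$. Apply (1) with $n=z/\|z\|$. □

Formula (8) reproduces the thresholds of [5, 16, 17] for $t\ge1$. For $t=2$, the derivative of the quotient has the sign of $ph^2+2\rho h^p-(2-p)$. Let $\eta=\rho h^p$ at the positive zero of this expression, which is the number $\eta_p$ of [8, Lemma 4]. Then
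$$\delta_\star(2)=\begin{cases}\dfrac{\eta}{2-p-\eta},&\rho\ge1-p,\\[2mm] \rho,&\rho\le1-p.\end{cases}$$
So the values computed in [8] are optimal among all matrices when $\rho\ge1-p$. When $\rho<1-p$, the stationary point has $h>1$ and violates the ordering of the entries. The bound of [8, Lemma 4] is then not attained, and the flat vector of [8, Lemma 3] is optimal. This explains the observation in [8] that $p$ matters less for small $\rho$: once $p\le1-\rho$, lowering it further does not change the threshold.

## 6. Discussion

The frames of [7, 8] were designed to make recovery fail. We have seen that, for large $m$, they also determine the best stability constant that a RIC can guarantee for admissible $\ell^p$ estimates. The reason is that the error set is closed under merging. By (5), Theorem 2 can be applied in the same way to other sparsity measures and to compressible signals. For error sets without this property, Theorem 1 supplies the larger family of matrices that is needed.

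Theorem 3 and Corollary 1 also hold for linear maps on matrices, with rank in place of sparsity and singular values in place of entries. For the lower bounds, restrict the map to the span of the singular dyads of the matrix concerned. For the examples, project orthogonally to $\operatorname{diag}(n)$, and use $|\langle\operatorname{diag}(n),X\rangle|\le\|n_{\Omega_{k+1}}\|\,\|X\|_F$ for $X$ of rank at most $k+1$.

Several questions remain. We have not found the exact constants for small $m$, or the noise constant of the minimiser alone. It would also be interesting to extend Theorem 1 from one null vector to a prescribed null space, since a subspace can have the NSP without being the null space of any matrix with a small RIC [3].

## A. Proof of Theorem 1

**Part (i).** Put $\delta_0=\delta_k(\Phi)$ and $E(u)=\|\Phi u\|^2-\|u\|^2$. Let $d$ list the squared column norms of $\Phi$, so that $|d_i-1|\le\delta_0\le\delta$.

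We first bound $E$ slightly beyond order $k$, by an averaging argument in the spirit of [4]. Suppose $u$ has $s>k$ nonzero entries, and let $S$ be a uniformly random $k$-subset of its support. With $\Delta=\sum_i(d_i-1)u_i^2$,
$$\frac sk\,\mathbb E\,E(u_S)=\Delta+\frac{k-1}{s-1}\big(E(u)-\Delta\big).$$
The left side and $\Delta$ are both at most $\delta_0\|u\|^2$ in magnitude. Hence, for every $u$,
$$|E(u)|\le\delta_0\Big(1+\frac{2(\|u\|_0-k)_+}{k-1}\Big)\|u\|^2. \tag{9}$$

Fix $v$, and $\pi$ as in (2). Let $\theta_i$ be independent Bernoulli variables with means $\pi_i$, and set $u_i=\theta_iv_i/\pi_i$. The sum $X_i=\sum_{j\ne i}\theta_j$ has mean and variance at most $k$, so
$$\mathbb E(X_i-k)_+\le\tfrac12\,\mathbb E|X_i-\mathbb EX_i|\le\tfrac12\sqrt k .$$
Since $X_i$ is independent of $u_i$ and $\|u\|_0\le1+X_i$, inequality (9) gives
$$|\mathbb E\,E(u)|\le c_k\delta_0\sum_i\frac{v_i^2}{\pi_i}\le\delta\sum_i\frac{v_i^2}{\pi_i}.$$
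On the other hand, independence gives
$$\mathbb E\,E(u)=\|\Phi v\|^2-\sum_id_iv_i^2+\sum_i\frac{(d_i-1)v_i^2}{\pi_i}.$$
Optimising over $\pi$ in each of the two resulting inequalities yields $L_d(v)\le\|\Phi v\|\le U_d(v)$. Therefore, for all $v$,
$$\|\Phi z\|\ge\|\Phi(z+v)\|-\|\Phi v\|\ge L_d(z+v)-U_d(v),$$
which proves (i).

**Part (ii).** Let $d$ attain the minimum in (3) and put $\epsilon=\Gamma_\delta(z)$. Write
$$D(v)=\sum_id_iv_i^2,\qquad|v|_+=|v|_{1+\delta-d},\qquad|v|_-=|v|_{d-1+\delta}.$$

*Choice of $f$.* Consider
$$\Psi(v,s):=\Big(\sqrt{D(v)+s^2}+\epsilon\Big)^2-D(z+v)+|z+v|_-^2 .$$
Because $D(v)-D(z+v)$ is affine in $v$, the function $\Psi$ is jointly convex. It is also even in $s$ and nondecreasing in $|s|$. The bound $\epsilon$ on the supremum in (3) is equivalent to $\Psi(v,|v|_+)\ge0$ for all $v$. This last expression is convex in $v$ and concave in $d$, as announced in Section 4.

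Let $\mathcal B$ be the compact convex set of $f$ such that $|\langle f,v\rangle|\le|v|_+$ for all $v$. The continuous function $\Psi\big(v,\max\{\langle f,v\rangle,0\}\big)$ is convex in $v$. It is quasi-concave in $f$, being a nondecreasing function of $\langle f,v\rangle$, and its maximum over $\mathcal B$ is $\Psi(v,|v|_+)$. Sion's theorem [13] allows the maximum and the infimum of such a function to be exchanged, when the domains are convex and the maximisation domain is compact. So there is a single $f\in\mathcal B$ with $\Psi(v,\langle f,v\rangle)\ge0$ for all $v$.

Let $\|\cdot\|_Q$ be the Euclidean norm defined by $Q=\operatorname{diag}(d)+ff^T$, and let $T$ be the seminorm
$$T(a)=\big(\langle f,a\rangle^2+|a|_-^2\big)^{1/2}.$$
With $a=z+v$, the inequality just obtained reads
$$\|a\|_Q^2-T(a)^2\le\big(\|a-z\|_Q+\epsilon\big)^2\qquad\text{for all }a. \tag{10}$$

*A planar estimate.* We claim that
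$$T(a)+\|z-a\|_Q\ge\big(\|z\|_Q^2-\epsilon^2\big)_+^{1/2}\qquad\text{for all }a. \tag{11}$$
This is clear if $T(a)\ge\|a\|_Q$. Otherwise put $e=a/\|a\|_Q$ and write $T(e)=\sin\theta$ with $0\le\theta<\pi/2$. In $Q$-orthonormal coordinates on a plane containing $e$ and $z$, write $e=(1,0)$ and
$$z=(\xi_1,\xi_2)=\|z\|_Q(\cos\varphi,\sin\varphi),\qquad 0\le\varphi\le\pi.$$
Applying (10) to all multiples of $e$ gives
$$\epsilon\ge\sup_{\lambda\in\mathbb R}\Big[\lambda\cos\theta-\sqrt{(\lambda-\xi_1)^2+\xi_2^2}\Big]=\xi_1\cos\theta-\xi_2\sin\theta=\|z\|_Q\cos(\varphi+\theta).$$
If $w$ is a unit vector of the plane with $w_1\le\sin\theta$, the left side of (11) is at least $w_1\xi_1+w_2\xi_2$. When $\varphi+\theta\ge\pi/2$, take $w=(\cos\varphi,\sin\varphi)$, which gives $\|z\|_Q$. Otherwise take $w=(\sin\theta,\cos\theta)$, which gives $\|z\|_Q\sin(\varphi+\theta)$. In both cases (11) follows.

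*Choice of $n$.* The map $v\mapsto\inf_a\{T(a)+\|v-a\|_Q\}$ is a seminorm bounded by both $T$ and $\|\cdot\|_Q$. By (11) and the Hahn–Banach theorem, there is a vector $n$ with
$$\langle n,z\rangle^2\ge\|z\|_Q^2-\epsilon^2,\qquad|\langle n,v\rangle|\le\min\{T(v),\|v\|_Q\}\quad\text{for all }v .$$
Then $G=Q-nn^T$ is positive semidefinite, $z^TGz\le\epsilon^2$, and
$$D(u)-|u|_-^2\le u^TGu\le D(u)+|u|_+^2\qquad\text{for all }u .$$
For $k$-sparse $u$, the outer terms equal $(1-\delta)\|u\|^2$ and $(1+\delta)\|u\|^2$. Any $\Phi$ with $\Phi^T\Phi=G$ is therefore as required. Finally, $G$ has rank at least $N-1$ because $Q$ is positive definite, and $Gz=0$ if $\epsilon=0$. □

## B. Proof of Theorem 2

After permuting columns and changing their signs, we may assume that $z$ is nonzero, nonnegative and nonincreasing. If $z$ is $k$-sparse, then $z^\zeta=z$ for small $\zeta$, and $n=\sqrt\nu\,z/\|z\|$ shows that $g(z)^2\le(1-\delta)\|z\|^2\le\|\Phi z\|^2$. Assume from now on that $\|z\|_0>k$.

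*Construction.* Fix $\gamma\in(0,1)$ and put $\tau=\gamma^2$. For $\beta>0$ set
$$\zeta=\gamma\beta,\qquad\tilde z_i=\max\{z_i,\zeta\},\qquad\omega_i=z_i/\tilde z_i .$$
The profile $z^\zeta$ takes the values $\tilde z_i$ on consecutive intervals of lengths $\omega_i$. Define $\tilde a_i$, $\tilde n_i$ and $\tilde b_i$ by
$$\tilde z_i=(1-\tau)\tilde a_i+\tau\tilde n_i,\qquad\tilde n_i=\max\{\beta,\nu\tilde a_i\},\qquad\tilde b_i=\gamma(\tilde a_i-\tilde n_i). \tag{12}$$
These equations determine $\tilde a_i$ as a continuous increasing function of $\tilde z_i$. When $\tilde z_i=\zeta$ they give $\tilde n_i=\beta$ and $\tilde a_i=-\tilde b_i=\gamma\beta/(1+\gamma)$.

Choose $\beta$ so that
$$\sum_i\omega_i\,\frac{\nu\tilde a_i}{\tilde n_i}=k. \tag{13}$$
Each term is a continuous function of $\gamma$ and $z_i/\beta$. It vanishes at $z_i/\beta=0$, increases strictly until it reaches $1$, and then stays there. As $\|z\|_0>k$, equation (13) has a unique solution, which depends continuously on $\gamma$. Moreover $\nu\tilde a_i\le\tilde z_i$ by (12), so each term is at most $z_i/\beta$. It follows that $\beta\le\|z\|_1/k$ and $\tilde n_i\le\|z\|_1$.

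Let $n$ be the profile with values $\tilde n_i$ on the same intervals, and put
$$H=\{i:\nu\tilde a_i>\beta\},\qquad A=\sum_i\omega_i\tilde a_i\tilde n_i,\qquad B=\sum_i\omega_i\tilde n_i^2 .$$
We have $\omega_i=1$ on $H$ and $\tilde n_i=\beta$ off $H$. By (12) and (13),
$$\|n\|^2=B,\qquad\int_0^kn^2=\sum_{i\in H}\tilde n_i^2+(k-|H|)\beta^2=\nu A,\qquad \langle n,z^\zeta\rangle=(1-\tau)A+\tau B=:J. \tag{14}$$
Also $J\le\|z\|_1^2$, uniformly in $\gamma$.

*Lower bound on $\|\Phi z\|$.* Set $a_i=\omega_i\tilde a_i$ and $b_i=\omega_i\tilde b_i$, so that $a-\gamma b=z$. Off $H$ we have $\gamma\beta/(1+\gamma)\le\tilde a_i\le\beta/\nu$, and hence $|b_i|\le a_i\le\beta/\nu$. By (13), Lemma 2 applies with $c=\beta/\nu$ and gives $R(a)-R(b)\le A$.

Every quadratic form $q$ satisfies
$$(1-\tau)\big(q(a)-q(b)\big)=q(a-\gamma b)-q(\gamma a-b). \tag{15}$$
With $q=\|\Phi\,\cdot\|^2/(1+\delta)\ge0$, this yields
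$$\frac{\|\Phi z\|^2}{1+\delta}\ge(1-\tau)\big(\|a\|^2-\|b\|^2-A\big).$$
Whenever $\omega_i<1$ we have $\tilde a_i^2=\tilde b_i^2$. Thus $a_i^2-b_i^2=\omega_i(\tilde a_i^2-\tilde b_i^2)$ for all $i$. The scalar case of (15) gives $(1-\tau)(\tilde a_i^2-\tilde b_i^2)=\tilde z_i^2-\tau\tilde n_i^2$. Summing over $i$, we obtain
$$\frac{\|\Phi z\|^2}{1+\delta}\ge\|z^\zeta\|^2-J .$$

*Choice of $\gamma$.* By (14), the profile $n/\sqrt{\max\{A,B\}}$ is feasible in (4). Therefore
$$\frac{g(z^\zeta)^2}{1+\delta}\le\|z^\zeta\|^2-\frac{J^2}{\max\{A,B\}}\le\frac{\|\Phi z\|^2}{1+\delta}+J\Big(1-\frac J{\max\{A,B\}}\Big).$$
If $A=B$ for some $\gamma$, the last term vanishes. Otherwise $A-B$ has constant sign, by continuity. If $A>B$, the last term is at most $\tau\|z\|_1^2$ and we let $\gamma\to0$. If $A<B$, it is at most $(1-\tau)\|z\|_1^2$ and we let $\gamma\to1$. □

## C. Proof of Theorem 3

**Part (i).** Put $t=k/m$. Merging preserves $K$ and does not decrease the Euclidean norm. By Theorem 2, it suffices to show that $\langle n,w\rangle^2\le C(t)\|w\|^2$ for every profile $w$ satisfying the inequality that defines $K$ and every $n$ feasible in (4). We may assume $\langle n,w\rangle>0$.

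Divide all lengths by $m$ and multiply all values by $\sqrt m$. The constraints become
$$\int_0^1w^p\ge\rho\int_1^\infty w^p,\qquad\|n\|\le1,\qquad\int_0^tn^2\le\nu .$$
Rescale $w$ so that $\|w\|^2=\langle n,w\rangle$. The quantity to be bounded is then
$$\frac{\langle n,w\rangle^2}{\|w\|^2}=\|n\|^2-\|n-w\|^2=:V .$$
We flatten $n$ and $w$ in a way that does not decrease $\|n\|^2-\|n-w\|^2$ and preserves the first constraint. From now on $w$ need not be monotone. Let $\beta=n(t)$.

*The tail of $n$.* On $[1,\infty)$ make the following changes.

- Where $n=0$, set $w=0$.
- Where $n>\beta$, which can only happen in $[1,t)$, multiply $n$ and $w$ by $\beta/n$.
- Where $0<n<\beta$, multiply both by $\beta/n$ and shorten the step by the factor $(n/\beta)^2$.

The last operation preserves $\int n^2$ and $\int(n-w)^2$ on the step, and multiplies $\int w^p$ there by $(n/\beta)^{2-p}\le1$. So none of the three operations increases $\|n-w\|$ or $\int_1^\infty w^p$. The tail of $n$ is now a single step of height $\beta$ and some length $r'$, and $\|n\|^2$ has decreased by $e:=\int_1^t(n^2-\beta^2)$, computed with the original $n$.

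*The head.* Define $\alpha>0$ by $\alpha^2=\int_0^1n^2+e$. Then
$$\alpha\ge\beta,\qquad\alpha^2+(t-1)\beta^2\le\nu,\qquad\alpha^2+r'\beta^2\le1 .$$
On $[0,1)$ replace $n$ by $\alpha$, which restores the original value of $\|n\|$. Replace $w$ there by
$$w_0=\max\{\alpha,\|w\|_{L^2[0,1]}\}.$$
By Jensen's inequality $w_0^p\ge\int_0^1w^p$, and by the triangle inequality $w_0-\alpha\le\|w-n\|_{L^2[0,1]}$. Hence
$$V\le2\alpha w_0-w_0^2+\int_1^{1+r'}(2\beta w-w^2),\qquad\rho\int_1^{1+r'}w^p\le w_0^p .$$

*The tail of $w$.* Truncating $w$ at $\beta$ preserves both inequalities. If $\beta=0$ the tail then vanishes, and we take $r=h=0$ below. Otherwise consider $F(Z)=2\beta Z^{1/p}-Z^{2/p}$ on $[0,\beta^p]$. Its second derivative has the sign of $(1-p)\beta-(2-p)Z^{1/p}$, so $F$ is first convex and then concave. Its concave envelope is therefore linear on some interval $[0,Z_0]$, possibly a single point, and equals $F$ at $0$ and from $Z_0$ onwards.

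By Jensen's inequality for this envelope, we can replace the tail of $w$ by a constant $w_0h$ on a length $r\le r'$ and by zero elsewhere. This keeps $\int w^p$ and does not decrease $\int F(w^p)$. The parameters $(r,h,\alpha,\beta)$ now satisfy (7), and
$$V\le2w_0(\alpha+r\beta h)-w_0^2(1+rh^2)\le\frac{(\alpha+r\beta h)^2}{1+rh^2}\le C(t).$$

**Part (ii).** Choose parameters satisfying (7), with the last two inequalities strict, whose value in (6) is as close to $C(t)$ as we wish. Let $z$ have $m$ entries equal to $1$, followed by $\lfloor rm\rfloor$ entries equal to $h$. Then $z\in K$. Let $n$ take the values $\alpha/\sqrt m$ and $\beta/\sqrt m$ on the same two blocks.

Append further coordinates on which $z$ vanishes and $n$ is constant, so that $\|n\|=1$. Take enough of them that any $k+1$ carry energy at most $1/m$. Then
$$\|n_{\Omega_{k+1}}\|^2\le\alpha^2+\Big(\frac{k+1}m-1\Big)\beta^2+\frac1m\le\nu$$
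for large $m$. By (1), $\delta_{k+1}(\Phi_n)\le\delta$ and
$$\frac{\|\Phi_nz\|^2}{\|z\|^2}\longrightarrow(1+\delta)\Big(1-\frac{(\alpha+r\beta h)^2}{1+rh^2}\Big).$$
A diagonal choice of the parameters gives $\limsup\kappa(\Phi_n)\le\kappa_\star(t)$. Part (i) and the continuity of $\kappa_\star$ give the matching lower limit. □

## References

[1] A. Ageev and M. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee." *J. Combinatorial Optimization*, vol. 8, 2004.

[2] A. Argyriou, R. Foygel and N. Srebro, "Sparse prediction with the $k$-support norm." *Advances in Neural Information Processing Systems*, 2012.

[3] J. Cahill, X. Chen and R. Wang, "The gap between the null space property and the restricted isometry property." arXiv:1506.03040, 2015.

[4] T. T. Cai and A. Zhang, "Sharp RIP bound for sparse signal and low-rank matrix recovery." *Applied and Computational Harmonic Analysis*, vol. 35, 2013.

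[5] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices." *IEEE Trans. Info. Theory*, vol. 60, 2014.

[6] E. Candès, "The restricted isometry property and its implications for compressed sensing." *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 346, 2008.

[7] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$." *IEEE Trans. Info. Theory*, vol. 55, 2009.

[8] M. E. Davies and R. Gribonval, "On Lp minimisation, instance optimality, and restricted isometry constants for sparse approximation." *Proc. SAMPTA*, 2009.

[9] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$." *Applied and Computational Harmonic Analysis*, vol. 26, 2009.

[10] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure." *Applied and Computational Harmonic Analysis*, vol. 22, 2007.

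[11] A. McDonald, M. Pontil and D. Stamos, "New perspectives on $k$-support and cluster norms." *J. Machine Learning Research*, vol. 17, 2016.

[12] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties." arXiv:1312.2903, 2013.

[13] M. Sion, "On general minimax theorems." *Pacific J. Mathematics*, vol. 8, 1958.

[14] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery." *Information and Inference*, vol. 13, 2024.

[15] A. Wan, "Uniform RIP conditions for recovery of sparse signals by $\ell_p$ $(0<p\le1)$ minimization." *IEEE Trans. Signal Processing*, vol. 68, 2020.

[16] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$." *IEEE Trans. Info. Theory*, vol. 64, 2018.

[17] R. Zhang and S. Li, "Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization." *Applied and Computational Harmonic Analysis*, vol. 47, 2019.

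[18] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO." arXiv:2608.29018, 2026.
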